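# How many increments must be penalized in Economic Model Predictive Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the penalty that Alamir and Pannocchia place on the increment of the whole state is replaced by a penalty on the increment of a signal $y=h(x,u)$. Plants are smooth and constraints are compact. At an interior steady pair with controllable linearization, the signals that can make every regular economic cost strictly dissipative are characterized exactly. It is then shown that $m+1+\lfloor m/(P-1)\rfloor$ scalar signals suffice, whatever the state dimension. Here $m$ is the number of inputs and $P\ge2$ grows as the sampling period decreases. This requires a dimension bound on the constant-input cycles, and no unit-circle eigenvalue other than $1$ at the optimum. The count falls from $2m+1$ to $m+1$. It is the best worst-case bound at both ends and, threshold sampling periods apart, for every prime $P$. Under reachability and local controllability, these signals give practical stability without terminal constraint, for a sufficiently long horizon that does not depend on the required accuracy.

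## 1 Introduction

Economic Model Predictive Control (EMPC) repeatedly minimizes the predicted operating cost of a plant. Since an oscillation can be cheaper than every steady state, the closed loop may never come to rest. The standard property that excludes this is strict dissipativity [3,10,13]. When it fails and steady operation is wanted, the formulation has to be modified.

The available modifications are broadly of two kinds. The first is built around an optimal steady pair computed beforehand. A tracking term is added to the cost [2,3], possibly on a subset of the states only [20], or convergence is enforced by additional constraints [7,14]. The second is due to Alamir and Pannocchia [1]. They penalize the state increment $\|x^+-x\|$, which requires no knowledge of the optimum.

The aim stated in [1] is to stop the movement of the actuators, yet all $n$ state increments are penalized. Industrial controllers usually penalize the $m$ input increments instead [15]. This raises a question that does not seem to have been asked: **which increments have to be penalized, and how many?**

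The present contribution gives three answers, under the conditions summarized in the abstract.

- A signal is adequate exactly when neither the plant nor its linearization can sustain a motion that leaves the signal constant, in the precise sense of Proposition 1.
- The worst-case number of signals lies between $m+1$ and $2m+1$, depending on the sampling period (Proposition 2).
- These few signals give closed-loop convergence of the type considered in [1] (Proposition 3).

The closest results to the first answer relate dissipativity to unobservable unit-circle eigenvalues in linear-quadratic problems [9], and to detectability of the stage cost [11]. Here the plant is nonlinear, and the penalty must overcome an indefinite cost while vanishing at every steady state. The dimension counts follow the method of generic embedding theorems [16,17,18]. The lower bound rests on Dold's extension of the Borsuk–Ulam theorem [6].

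Section 2 states the problem and Section 3 lists the assumptions. Section 4 contains the results and their proofs. Examples are given in Section 5.

## 2 Problem statement and notation

Consider the dynamics
$$x^+=f(z),\qquad z=(x,u)\in\mathbb D\subset\mathbb R^n\times\mathbb R^m,$$
where $\mathbb D$ is compact and $m\ge1$. Let $\ell$ be an economic cost and $y=h(z)\in\mathbb R^q$ a *signal*. Unless otherwise stated, $f$, $\ell$ and $h$ are $C^2$ near $\mathbb D$. The state increment is $d(z):=f(z)-x$, and the set of steady pairs is $\mathcal Z:=\{z\in\mathbb D\mid d(z)=0\}$.

Let $\tau$ be the sampling period ($\tau=1$ if there is none), and let $\Lambda>0$ satisfy
$$\|d(x,u)-d(x',u)\|\le\tau\Lambda\|x-x'\|\quad\text{for }(x,u),(x',u)\in\mathbb D.\tag{1}$$
For an Euler discretization, $\Lambda$ is a Lipschitz constant of the vector field. Define
$$P:=\min\{p\ge2\mid 2\sin(\pi/p)\le\tau\Lambda\},\qquad q_p:=m+1+\Big\lfloor\frac m{p-1}\Big\rfloor,$$
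where $p$ ranges over the integers.

The following notation is used.

- A *trajectory* is a sequence of pairs $z_k\in\mathbb D$ with $x_{k+1}=f(z_k)$. It is *complete* if $k$ runs over all integers.
- Along a trajectory, $d_k:=d(z_k)$ and $\Delta_k:=\|h(z_{k+1})-h(z_k)\|$. The trajectory is *silent* if every $\Delta_k$ is zero.
- At a steady pair $z_s$, set $F=[A\ \ B]:=Df(z_s)$, $H:=Dh(z_s)$ and $E:=[I\ \ 0]$. When a proof concerns a single $z_s$, coordinates are shifted so that $z_s=0$.
- "Almost every polynomial" refers to Lebesgue measure on the coefficients.

**Definition 1 (Regular cost).** A cost $\ell$ is *regular at* $z_s\in\mathcal Z$ if $\ell(z_s)=0$ and there are $\lambda\in\mathbb R^n$, $\rho\ge0$ and $c_0>0$ such that
$$\ell(z)+\lambda^Td(z)+\rho\|d(z)\|^2\ge c_0\|z-z_s\|^2\qquad\forall z\in\mathbb D.\tag{2}$$

The condition $\ell(z_s)=0$ is a normalization. Inequality (2) holds whenever $z_s$ is the only minimizer of $\ell$ on $\mathcal Z$ and satisfies the second-order sufficient conditions for the constraint $d=0$. Indeed, it then holds on an open ball around $z_s$ by the classical augmented Lagrangian argument [4]. Outside this ball, $\ell+\lambda^Td$ is positive wherever $d=0$, so by compactness the left side has a positive lower bound there for large $\rho$.

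Regularity does not imply dissipativity. For instance, the following costs reward motion and are regular for every $\rho\geq 0$:
$$\ell_\rho(z):=\|z-z_s\|^2-\rho\|d(z)\|^2.\tag{3}$$

The penalized stage cost is $L_k:=\ell(z_k)+\alpha\Delta_k^2$.

**Definition 2 (Settling signal).** The signal $h$ is *settling at* $z_s$ if, for every cost that is regular at $z_s$, there are $\alpha,c>0$ and a bounded function $S$ on $\mathbb D$ such that every transition satisfies
$$\tilde L_k:=L_k+S(z_k)-S(z_{k+1})\ge c\|z_k-z_s\|^2.\tag{4}$$

This is strict dissipativity of the penalized cost. We normalize $S(z_s)=0$ and call $\sum\tilde L_k$ the *rotated cost* of a trajectory. Since $\Delta_k$ is bounded, (4) remains true, with another weight, for an unsquared norm as used in [1].

**Definition 3.** The signal $h$ *reveals rest in $K$ steps* if $z_{K-1}\in\mathcal Z$ for every silent trajectory $z_0,\dots,z_K$.

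The choice $h=x$ of [1] has this property with $K=1$.

The controller is defined as follows. Given the last applied pair $z_0$, it minimizes
$$J:=\sum_{k=0}^{N-1}L_k+\underbrace{\gamma\,\ell(z_N)+\beta\sum_{k=N-K+1}^{N}\Delta_k^2}_{\Psi}\tag{5}$$
over all trajectories $z_0,\dots,z_{N+1}$, and applies the input $u_1$ of any minimizer. There is no terminal constraint, and $z_s$ does not appear.

## 3 Working assumptions

Each assumption is used only where it is invoked.

**Assumption 1 (Local controllability).** The pair $z_s$ lies in the interior of $\mathbb D$, and $(A,B)$ is controllable.

**Assumption 2 (Constant-input cycles).** For $2\le p\le n+m+1$, the pairs lying on a constant-input trajectory of least period $p$ form a set of Hausdorff dimension at most $m$.

These pairs satisfy $n$ equations in $n+m$ unknowns, so $m$ is the expected dimension. The assumption holds if these equations have full rank. It also holds if $f$ is polynomial and each constant input has finitely many cycles of each period. By Lemma 4 below, it is vacuous when $P>n+m+1$.

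**Assumption 3 (Reachability).** There are a set $\mathbb D_0$ of initial pairs and an integer $N_0$ such that every $z\in\mathbb D_0$ can be steered to $z_s$ in at most $N_0$ transitions.

## 4 Dissipativity and closed-loop analysis

We begin with a local consequence of controllability.

**Lemma 1.** *Let Assumption 1 and (4) hold for a regular cost. There are $r_0,c_1>0$ such that every $z$ with $\|z-z_s\|\le r_0$ can be steered to $z_s$, and reached from $z_s$, in $n+1$ transitions with rotated cost at most $c_1\|z-z_s\|^2$. Moreover, $S$ is continuous at $z_s$. If $\nabla\ell(z_s)=0$, then $|S(z)|\le c_1\|z-z_s\|^2$ on this ball.*

*Proof.* The implicit function theorem gives trajectories $0\to z$ and $z\to0$ of this length whose pairs are $O(\|z\|)$. Let $a$ and $b$ be their sums of $L_k$. Their rotated costs $a-S(z)$ and $b+S(z)$ are nonnegative.

By (2), $\ell+\lambda^Td$ has zero gradient at $0$. The increments $d_k$ sum to zero over the round trip, so $a+b=O(\|z\|^2)$. This bounds both rotated costs. Finally, $-b\le S(z)\le a$, where $a$ and $b$ are $O(\|z\|)$ in general and $O(\|z\|^2)$ if $\nabla\ell(0)=0$. $\square$

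The criterion consists of two conditions, one on the plant and one on its linearization.

**(C1)** Every complete silent trajectory that is not identically $z_s$ satisfies
$$\liminf_{t\to\infty}\ \frac{\sum_{|k|\le t}\|d_k\|^2}{\sum_{|k|\le t}\|z_k-z_s\|^2}=0.$$

**(C2)** If $|\zeta|=1$, $\zeta\ne1$, and $w\in\mathbb C^{n+m}$ satisfies $Fw=\zeta Ew$ and $Hw=0$, then $Ew=0$.

Condition (C1) forbids non-steady silent cycles and silent excursions from $z_s$ back to $z_s$. It allows silent transitions between different steady states. It holds at every steady pair if $h$ reveals rest, since complete silent trajectories then have $d_k\equiv0$. Condition (C2) forbids silent undamped oscillations of the linearization.

The next lemma turns these conditions on silent trajectories into an estimate on all trajectories.

**Lemma 2 (Movement estimate).** *Under (C1) and (C2), for every $\eta>0$ there are $a,b>0$ such that every trajectory $z_0,\dots,z_T$ satisfies*
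$$\sum_{k=0}^{T}\|d_k\|^2\le\eta\sum_{k=0}^{T}\|z_k-z_s\|^2+a\sum_{k=0}^{T-1}\Delta_k^2+b.\tag{6}$$

*Proof. Step 1: long stays near $z_s$.* There is $\kappa>0$ such that, for all $|\zeta|=1$ and all complex $w$,
$$|\zeta-1|^2\|Ew\|^2\le\tfrac\eta4\|w\|^2+\kappa\big(\|(\zeta E-F)w\|^2+|\zeta-1|^2\|Hw\|^2\big).$$
This follows by compactness on $\|w\|=1$, because by (C2) the left side vanishes wherever the bracket does. Parseval's identity then gives, for every finitely supported sequence $(w_k)$,
$$\sum\|E(w_{k+1}-w_k)\|^2\le\tfrac\eta4\sum\|w_k\|^2+\kappa\sum\big(\|Ew_{k+1}-Fw_k\|^2+\|H(w_{k+1}-w_k)\|^2\big).\tag{7}$$

Let $r>0$ be small and $M$ a large integer. Call an integer $k$ *far* if $k\notin[0,T]$ or $\|z_k\|\ge r$. Let $\delta_k$ be the distance from $k$ to the far integers, and set
$$\chi_k:=\min\{1,\max\{0,\delta_k-1\}/M\},\qquad w_k:=\chi_kz_k,$$
with $w_k=0$ outside $[0,T]$. If $\chi_k$ or $\chi_{k+1}$ is nonzero, then neither $k$ nor $k+1$ is far, and
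$$\begin{aligned}Ew_{k+1}-Fw_k&=\chi_k(f(z_k)-Fz_k)+(\chi_{k+1}-\chi_k)x_{k+1},\\ H(w_{k+1}-w_k)&=\chi_kH(z_{k+1}-z_k)+(\chi_{k+1}-\chi_k)Hz_{k+1}.\end{aligned}$$
By Taylor's formula, these two vectors have norms at most $e_k$ and $\Delta_k+e_k$, where
$$e_k:=c'(r+1/M)(\|z_k\|+\|z_{k+1}\|)$$
and $c'$ depends only on $f$ and $h$.

Fix $r$ and $M$ so that $12\kappa c'^2(r+1/M)^2\le\eta/4$. When $\delta_k\ge M+2$, we have $E(w_{k+1}-w_k)=d_k$. Hence (7) yields
$$\sum_{\delta_k\ge M+2}\|d_k\|^2\le\tfrac\eta2\sum\|z_k\|^2+2\kappa\sum\Delta_k^2.\tag{8}$$

*Step 2: nearly silent excursions.* We claim that there is an integer $R\ge M+1$ with the following property. If a trajectory $z_{-R},\dots,z_R$ satisfies
$$\max_{|k|\le M+1}\|z_k\|\ge r\quad\text{and}\quad\sum_{k=-R}^{R-1}\Delta_k^2\le\frac1R,$$
then, for some $t\le R$,
$$\sum_{|k|\le t}\|d_k\|^2<\tfrac\eta4\sum_{|k|\le t}\|z_k\|^2.\tag{9}$$
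Otherwise, take a counterexample for each $R$ and extract a diagonal subsequence. Its limit is a complete silent trajectory, not identically zero, for which (9) fails for every $t$. This contradicts (C1).

*Step 3: covering.* The times $k\in[0,T]$ with $\delta_k\le M+1$ fall into three groups.

- At most $2R$ lie outside $[R,T-R]$.
- At most $2R^2\sum\Delta_j^2$ others satisfy $\sum_{j=k-R}^{k+R-1}\Delta_j^2>1/R$.
- By Step 2, each remaining time is the center of a subinterval of $[0,T]$ on which (9) holds.

Take a minimal family of these intervals covering the third group. No integer lies in more than two of them, so this group contributes at most $\frac\eta2\sum\|z_k\|^2$. Each time in the first two groups contributes at most $\max_{\mathbb D}\|d\|^2$. Adding (8) proves (6). $\square$

**Proposition 1 (Which increments).** *If (C1) and (C2) hold, then $h$ is settling at $z_s$. Under Assumption 1, the converse holds as well.*

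*Proof. Sufficiency.* Sum (2) over $k<T$. The terms $\lambda^Td_k$ telescope to a bounded quantity. Apply Lemma 2 with $\rho\eta\le c_0/2$, and take $c=c_0/2$ and $\alpha>\rho a$. This gives a constant $b'$ such that every trajectory satisfies
$$\sum_{k<T}\big(c\|z_k\|^2-L_k\big)\le b'.$$
Following Willems [19], let $S(z)$ be the supremum of the left side over all trajectories starting at $z$, including $T=0$. Then $0\le S\le b'$, and concatenating trajectories gives (4).

*Necessity of (C1).* Suppose that, along some complete silent trajectory, the ratio in (C1) is at least $\vartheta>0$ for all large $t$. Use the cost (3) with $\rho=2/\vartheta$. Summing (4) gives, for large $t$,
$$S(z_{t+1})-S(z_{-t})\le\sum_{|k|\le t}\ell_\rho(z_k)\le-\sum_{|k|\le t}\|z_k\|^2.$$
Since $S$ is bounded, $\sum\|z_k\|^2$ is finite, so $z_k\to0$ in both time directions. The left side then tends to zero by Lemma 1. The right side has a negative limit, which is a contradiction.

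*Necessity of (C2).* Let $(\zeta,w)$ violate (C2), with $w$ chosen real if $\zeta=-1$. The sequence $w_k:=\operatorname{Re}(\zeta^kw)$ solves the linearized dynamics and has $Hw_k=0$. The time average of $\|E(w_{k+1}-w_k)\|^2$ is positive. For large $\rho$, therefore,
$$\sum_{k<T}\big(\|w_k\|^2-\rho\|E(w_{k+1}-w_k)\|^2\big)\to-\infty\quad\text{as }T\to\infty.\tag{10}$$
For fixed $T$ and small $\varepsilon$, the plant has a trajectory $z_k=\varepsilon w_k+O(\varepsilon^2)$, along which $\Delta_k=O(\varepsilon^2)$. Sum (4) for $\ell_\rho$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. By Lemma 1, the sum in (10) is at least $-2c_1\|w\|^2$ for every $T$. This is again a contradiction. $\square$

**Corollary 1 (Move suppression).** *Suppose that:*

- *$A$ has no eigenvalue on the unit circle other than $1$;*
- *every complete constant-input trajectory converges in both time directions;*
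- *the only such trajectory with both limits equal to $z_s$ is the constant one.*

*Then $h=u$ is settling at $z_s$.*

*Proof.* For $h=u$, (C2) is the eigenvalue condition. In (C1), the numerator is $o(t)$ because $d_k\to0$. The denominator grows linearly because one limit differs from $z_s$. $\square$

We now turn to the number of signals. The first tool is a standard genericity argument, as in [16].

**Lemma 3.** *Let $\Omega$ be a $\sigma$-compact subset of a Euclidean space, with Hausdorff dimension less than $e$. Let $\Phi(o,\theta)=a(o)+M(o)\theta\in\mathbb R^e$, where $a$ and $M$ are locally Lipschitz and $M(o)$ is onto for all $o\in\Omega$. Then, for almost every $\theta$, $\Phi(\cdot,\theta)$ has no zero in $\Omega$.*

*Proof.* Cover $\Omega$ by countably many compact subsets, on each of which a fixed $e\times e$ submatrix of $M$ is invertible. On one such subset, fix the other coordinates of $\theta$. The equation $\Phi=0$ determines the remaining $e$ coordinates as a Lipschitz function of $o$, whose image is null. Fubini's theorem concludes. $\square$

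The second tool is a known bound on periods [5], whose short proof is recalled.

**Lemma 4.** *A constant-input trajectory of least period $p\ge2$ has $p\ge P$.*

*Proof.* The increments $d_k$ are nonzero and sum to zero over a period. The discrete Fourier transform and (1) give
$$4\sin^2(\pi/p)\sum\|d_k\|^2\le\sum\|d_{k+1}-d_k\|^2\le(\tau\Lambda)^2\sum\|d_k\|^2.\qquad\square$$

The third tool is **Dold's theorem** [6,12]: for a nontrivial finite group $G$, there is no continuous equivariant map from a $k$-connected $G$-space to a free $G$-complex of dimension at most $k$.

**Proposition 2 (Main result).**

*(i) Let Assumption 2 hold, let $K=n+m+1$, and let $g_0:\mathbb R^n\to\mathbb R^{q_P-m}$ be any $C^2$ map. For almost every polynomial map $\theta$ of degree at most $K$, the signal*
$$h(x,u)=\big(u,\ g_0(x)+\theta(x)\big)\in\mathbb R^{q_P}$$
*reveals rest in $K$ steps. This one signal is settling at every steady pair where $A$ has no eigenvalue on the unit circle other than $1$.*

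*(ii) Fix $m$, $\tau\Lambda$ and a prime $p$ with $2\sin(\pi/p)<\tau\Lambda$. There are a polynomial plant satisfying (1) and Assumptions 1–2, with no eigenvalue of $A$ on the unit circle, and a cost regular at $z_s$, with the following property. For every continuous signal with fewer than $q_p$ components, some silent periodic trajectory has a lower average cost than $z_s$.*

*Consequently, $q_P$ cannot be lowered if $P$ is prime and $2\sin(\pi/P)<\tau\Lambda$, or if $P>m+1$.*

In particular, the exact worst-case number is $2m+1$ for $\tau\Lambda>2$, and $m+1$ for $\tau\Lambda<2\sin\frac{\pi}{m+1}$. The obstruction in (ii) applies to every penalty that vanishes when the signal is constant.

*Proof of (i).* Write $g=g_0+\theta$. A silent trajectory has constant input and constant $g(x_k)$. Polynomials of degree at most $K$ take arbitrary values at $K+1$ distinct points. Lemma 3 therefore excludes, for almost every $\theta$, both of the following.

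- *A silent trajectory with distinct states $x_0,\dots,x_K$.* It is determined by $(x_0,u)\in\mathbb R^{n+m}$, and silence imposes at least $K>n+m$ equations.
- *A silent cycle of least period $p\in[2,K]$.* By Assumption 2, constant-input cycles form a set of dimension at most $m$. By Lemma 4, silence imposes at least $(P-1)(q_P-m)>m$ equations.

Thus a silent trajectory $z_0,\dots,z_K$ repeats a state, and its closest repetition is $x_i=x_{i+1}$ for some $i\le K-1$. Since the input is constant, the trajectory is steady from time $i$ on. So $h$ reveals rest, and (C1) holds.

If $Hw=0$, the input component of $w$ is zero. The eigenvalue condition then gives (C2), and Proposition 1 applies.

*Proof of (ii). Step 1: the plant.* Choose distinct $a_1,\dots,a_{p-1}\in(0,1)$ with $1-a_i\le2\sin(\pi/p)$, and introduce the filters
$$\phi_i^+=a_i\phi_i+u,\qquad\phi_i\in\mathbb R^m.$$
Their periodic response to a $p$-periodic input is
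$$\phi_{i,k}=(1-a_i^p)^{-1}\sum_{l=1}^pa_i^{l-1}u_{k-l}.$$
Since $u_{k-p}=u_k$, inverting a Vandermonde matrix recovers the whole input period linearly from $(\phi_k,u_k)$. Hence there are a linear map $\bar u(\phi,u)$ and a nonnegative quadratic form $Q(\phi,u)$ which, in every such periodic regime, equal the mean input and $\sum_{k=0}^{p-1}\|u_k-\bar u\|^2$. Set
$$\sigma_j:=\bar u_j\quad(1\le j\le m),\qquad\sigma_0:=1-Q-\sum_{j=1}^m\bar u_j.$$

Let $\omega=e^{2\pi i/p}$. Add states $\xi_0,\dots,\xi_m$, real if $p=2$ and complex otherwise, governed by
$$\xi_j^+=\xi_j+(\omega-1)\big[\xi_j+\varepsilon(\xi_j^p-\sigma_j)\big],\qquad 0<\varepsilon\le 1.\tag{11}$$
For a constant input, the periodic filter response is constant, and each $\xi_j$ evolves under a polynomial of degree $p$. There are finitely many cycles of each period, so Assumption 2 holds.

*Step 2: the steady pair.* Choose a constant input for which $\sigma_0,\dots,\sigma_m$ are positive and distinct. Let $\xi_j\in(0,1)$ solve $\xi_j+\varepsilon\xi_j^p=\varepsilon\sigma_j$. This defines $z_s$, and the $\xi_j$ are distinct.

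The eigenvalues of $A$ are the $a_i$, the numbers
$$\zeta_j=1+(\omega-1)(1+\varepsilon p\,\xi_j^{p-1}),$$
and, when $p>2$, their conjugates. The $\zeta_j$ are distinct points on the ray from $1$ through $\omega$, beyond $\omega$. They are therefore simple eigenvalues outside the closed unit disc.

The transfer function from $u$ to $\bar u$ is $G(\zeta)I$, where $G$ has a numerator of degree at most $p-1$. We have $G(1)=1$, and $G$ vanishes at the other $p$-th roots of unity. It has no further zeros, so $G(\zeta_j)\ne0$. Since $Q$ has zero derivative at $z_s$, the linearized transfer function from $u$ to $\sigma_j$ is nonzero at $\zeta_j$ for every $j$, including $j=0$. The filters are controllable, so the Hautus test shows that $(A,B)$ is controllable.

*Step 3: a family of cycles.* Let $v$ range over the $p$-periodic sequences in $\mathbb R^m$ with zero mean, and define
$$\Sigma:=\Big\{(\xi,v)\ \Big|\ \xi_j^p\in[0,\infty)\ \text{for all }j,\quad\sum_{j=0}^m\xi_j^p+\sum_{k=0}^{p-1}\|v_k\|^2=1\Big\}.$$
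For $(\xi,v)\in\Sigma$, apply the input $u_k=(\xi_1^p,\dots,\xi_m^p)+v_k$ with the filters in their periodic regime. Then $\sigma_j=\xi_j^p$ for all $j$, and (11) reduces to $\xi^+=\omega\xi$. Each point of $\Sigma$ thus defines a non-steady $p$-periodic trajectory, which does not depend on $\varepsilon$.

Take for $\mathbb D$ a ball whose interior contains all these cycles, and contains $z_s$ for every $\varepsilon\le1$. On $\mathbb D$, the norm of $\partial d/\partial x$ is at most $2\sin(\pi/p)+O(\varepsilon)$. Fix $\varepsilon$ small enough for (1) to hold. By compactness of $\Sigma$, the cost (3) has a negative average on every one of the cycles once $\rho$ is large.

*Step 4: one of the cycles is silent.* The space $\Sigma$ is the join of $m+1$ sets of $p$ points and a sphere of dimension $(p-1)m-1$. It is therefore $(pm-1)$-connected [12]. The time shift $(\xi,(v_k))\mapsto(\omega\xi,(v_{k+1}))$ defines a free action of the cyclic group of order $p$ on $\Sigma$.

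Let $h$ be continuous with $q<q_p$ components, so that $(p-1)q\le pm$. Suppose that no cycle of the family is silent. Subtract its mean from $(h(z_0),\dots,h(z_{p-1}))$ and normalize the result. This defines an equivariant map from $\Sigma$ to a sphere of dimension $(p-1)q-1\le pm-1$. The cyclic shift acts freely on that sphere because $p$ is prime. This contradicts Dold's theorem.

The final assertion of the proposition follows by taking $p=P$ in the first case, and any prime $p>P$ in the second. $\square$

It remains to pass to the closed loop. The argument adapts horizon estimates of the type used in [8,10].

**Proposition 3 (Closed loop).** *Let $\ell$ be regular and $h$ settling at $z_s$, with $\alpha$ as in (4). Let Assumptions 1 and 3 hold. There are $\bar c>0$, $\mu\in(0,1)$ and an integer $\bar N$ such that, for every $\epsilon>0$, problem (5) remains feasible and*
$$\|z(t)-z_s\|^2\le\bar c\,\mu^t\|z(0)-z_s\|^2+\epsilon$$
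*along every closed loop starting in $\mathbb D_0$, in each of the following cases:*

*(a) $h$ reveals rest in $K$ steps, $N\ge\bar N+K$, $\gamma$ is large enough given $\epsilon$, and $\beta$ is large enough given $\epsilon$ and $\gamma$;*

*(b) $\gamma=\beta=0$, and $N$ is large enough given $\epsilon$.*

*Proof.* Let $W(z)$ be the infimum of the rotated cost over finite trajectories from $z$ to $0$. By Assumption 3, $\mathbb D_0\subset\mathcal A:=\{W\le\bar W\}$ for some $\bar W>0$. By (4) and Lemma 1,
$$c\|z\|^2\le W(z)\le c_2\|z\|^2\ \text{ on }\mathcal A,\qquad c_2:=\max\{c,c_1,\bar W/r_0^2\}.$$

For $z\in\mathcal A$, take a trajectory to $0$ with rotated cost at most $W(z)+\frac c4\|z\|^2$, and prolong it by resting at $0$. One of its first $N_1$ pairs has squared norm at most $2c_2\|z\|^2/(cN_1)$. For $N_1$ large, independently of $z$, Lemma 1 steers that pair to $0$ at a rotated cost of at most $\frac c4\|z\|^2$. We obtain a *reference trajectory* that rests at $0$ from time $\bar N:=N_1+n+1$ on, with rotated cost at most $W(z)+\frac c2\|z\|^2$.

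The reference is feasible and has $\Psi=0$. A minimizer of (5) exists by compactness, and it satisfies
$$\sum_{k<N}\tilde L_k+S(z_N)+\Psi\le W(z)+\tfrac c2\|z\|^2.\tag{12}$$
In particular, $\sum_{k<N}\tilde L_k+\Psi\le R_0:=2\bar W+\sup|S|$.

Given $\delta>0$, choose $r\in(0,r_0]$ such that $c_1r^2\le\delta$ and $|S|\le\delta$ on the ball of radius $r$. We show that, for some $j\ge1$, the minimizer satisfies
$$\|z_j\|\le r,\qquad\sum_{k<j}\tilde L_k\le W(z)+\tfrac c2\|z\|^2+2\delta.\tag{13}$$

*Case (a).* Take $\gamma c_0r^2>R_0$. Consider the compact set of windows $z_{N-K+1},\dots,z_{N+1}$ for which
$$\gamma\ell(z_N)\le-\delta\qquad\text{or}\qquad\big(\|z_N\|\ge r\text{ and }\gamma\ell(z_N)\le R_0\big).$$
On a silent window, $z_N$ is steady, so $\ell(z_N)\ge c_0\|z_N\|^2$ by (2). The set therefore contains no silent window, and $\Psi>R_0$ on it for large $\beta$. The minimizer avoids this set, so $\Psi>-\delta$ and $\|z_N\|<r$. Now (12) gives (13) with $j=N$.

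*Case (b).* Here $c\sum_{k<N}\|z_k\|^2\le R_0$. For large $N$, some $j\in[\bar N+n+1,N-1]$ has $\|z_j\|\le r$. The segment $z_0,\dots,z_j$ is optimal between its endpoints. Compare it with the reference, modified in its last $n+1$ transitions to end at $z_j$ by Lemma 1. This gives (13).

In both cases, follow the minimizer from $z_1$ to $z_j$ and then steer to $0$. Since $\tilde L_0\ge c\|z\|^2$,
$$W(z_1)\le W(z)-\tfrac c2\|z\|^2+3\delta\le\mu W(z)+3\delta,\qquad\mu:=1-\frac c{2c_2}.$$
If $3\delta\le(1-\mu)\min\{\bar W,c\epsilon\}$, then $\mathcal A$ is invariant, and iteration proves the claim with $\bar c=c_2/c$. $\square$

### 4.1 Discussion on state coordinates

One may prefer to keep the penalty of [1] and simply delete some components. For a generic plant this is possible, without Assumption 2 and without any eigenvalue condition.

**Proposition 4.** *Let $h=Cx$, where $C$ has $q=2m+1$ independent rows, and let $K=n+1$. For any $C^2$ plant $f_0$ and almost every polynomial map $\theta$ of degree at most $K$, the signal $h$ reveals rest in $K$ steps for $f=f_0+\theta$, and is settling at every steady pair.*

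*Proof.* Put $s=n+m$. Apply Lemma 3 to the following configurations, in which $w$ is a unit vector with $CEw=0$.

| Configuration | Dimension, at most | Equations | Number |
|---|---|---|---|
| Distinct $z_0,\dots,z_K$ with equal $Cx_k$ | $(K+1)s-Kq$ | $f(z_k)=x_{k+1}$ for $k<K$ | $Kn$ |
| Distinct $z_0,\dots,z_{p-1}$ with equal $Cx_k$, $2\le p\le K$ | $ps-(p-1)q$ | $f(z_k)=x_{k+1\bmod p}$ | $pn$ |
| $(x,u,u')$ with $u\ne u'$ | $n+2m$ | $f(x,u)=x$, $Cf(x,u')=Cx$ | $n+q$ |
| $z$ and real $w$ | $2s-q-1$ | $f(z)=x$, $Df(z)w=-Ew$ | $2n$ |
| $z$, unit $\zeta$, and $w$ with independent real and imaginary parts | $3s-2q$ | $f(z)=x$, $Df(z)w=\zeta Ew$ | $3n$ |

In each row, the number of equations exceeds the dimension. The dependence on $\theta$ is onto, by interpolation in the first three rows and through the affine terms in the last two. For almost every $\theta$, no row has a solution.

By the first two rows, a silent trajectory $z_0,\dots,z_K$ has a steady pair $z_i$ with $i\le K-1$. By the third, $z_i=\dots=z_{K-1}$. Hence $h$ reveals rest.

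The last two rows give (C2). Indeed, if $\zeta$ is not real and $Fw=\zeta Ew\ne0$, then $w$ cannot be a complex multiple of a real vector. Proposition 1 concludes. $\square$

## 5 Illustrative examples

**The reactor of [1].** Consider the exactly sampled dynamics of
$$\begin{aligned}\dot x_1&=1-10^4x_1^2e^{-1/x_3}-400x_1e^{-0.55/x_3}-x_1,\\ \dot x_2&=10^4x_1^2e^{-1/x_3}-x_2,\\ \dot x_3&=u-x_3,\end{aligned}$$
on a compact set where $x_1\ge0$, $x_3>0$ and $u>0$. In the order $x_3,x_1,x_2$, each equation is driven only by the preceding variables and has slope at most $-1$ in its own variable.

Under a constant input, the increments of $x_3$ contract by $e^{-\tau}$ at each step. On a complete trajectory they are bounded, hence zero. The same argument then applies to $x_1$ and to $x_2$. The eigenvalues of $A$ lie in $(0,e^{-\tau}]$. By Corollary 1, the heat flow $u$ alone is settling at every steady pair.

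**Open-loop stability is not enough.** The plant $x^+=-\tanh x+u$ is globally asymptotically stable for every constant input, but $A=-1$ at the origin. For small $a>0$, consider the cycle
$$x_k=(-1)^ka,\qquad u_k=(-1)^k(\tanh a-a).$$
The regular cost (3) with $\rho=1$ equals $-3a^2+O(a^6)$ on it, while the input increments are $O(a^3)$. No finite weight on $|u_{k+1}-u_k|$, or on its square, makes steady operation optimal.

**Proposition 4 fails with $2m$ coordinates.** Let $x=(a,b,c)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ and $h=(a,b)$, with
$$a^+=u,\qquad b^+=cu,\qquad c^+=-c^3,$$
on a large ball $\mathbb D$. There is a silent cycle with $a=b=u=0$ and $c=\pm1$. Silent cycles of period two solve $6m+2$ equations in as many unknowns. The linearized equations force $\delta u_0=\delta u_1=-\delta u_0$ and $\delta c_0=9\,\delta c_0$, so they have only the zero solution. The cycle therefore persists, and violates (C1), for every plant that is $C^1$-close to this one.

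## 6 Conclusion

In this paper, the signals whose increments can enforce strict dissipativity have been characterized at locally controllable steady pairs. Under the conditions of Proposition 2, the number of signals needed is bounded independently of the state dimension. It falls from $2m+1$ to $m+1$ as sampling becomes faster, and both values are exact in the worst case.

Three limitations remain. For composite $P\le m+1$, and at the thresholds $\tau\Lambda=2\sin(\pi/P)$, the lower bound comes from the next prime and may not match. The weights are shown to exist but are not computed. Finally, the horizon in Proposition 3(a), although independent of the accuracy, may exceed the reachability horizon.
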